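# The margin cost of fair representation under the sigmoid integral probability metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is meant to be released once and reused for many prediction tasks. Kim et al. (2022) measure its fairness by the sigmoid integral probability metric (IPM), and show that downstream models are fair when this metric is small. We determine how small it can be made. Suppose that $K$ binary tasks each satisfy demographic parity, and that each must be recovered by a bounded linear model with margin $\gamma$, except with probability $\eta\le1/8$. Put $\kappa=\min\{K,1/\eta\}$. We prove that the smallest achievable sigmoid IPM has worst-case order

$$\left(\frac{\log\kappa}{\log(1/\gamma)}\right)^2$$

once $\log(1/\gamma)$ exceeds a constant multiple of $\kappa^2$. The lower bound holds for randomized encoders of every dimension. For two tasks we also find the exact leading constant. The matching construction extends to all fair tasks on an $N$-point input space at once, in the optimal dimension $O_\eta(N)$.

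## 1 Introduction

Decisions about people are often made by models trained on a representation that another party has prepared. Learning fair representation (LFR) asks that party to make the sensitive groups look alike, so that later models inherit fairness (Zemel et al., 2013; Madras et al., 2018). The representation must also remain useful, usually for more than one task.

Kim et al. (2022) compare the groups through a single sigmoid unit. They bound the unfairness of linear, Barron and very smooth prediction models in terms of the resulting sigmoid IPM. They also report that one representation serves several downstream tasks well. Each of their guarantees is only as strong as the value of the IPM that the encoder reaches. This leaves a question: how small can the sigmoid IPM be while the representation still serves its tasks?

An unfair task is an obvious obstruction, so we consider tasks that are each exactly fair. They may still reveal the sensitive variable jointly, and then the IPM cannot be zero. It can be made small by spreading the representation over many scales, but this shrinks the margins of the downstream models and forces their weights to grow.

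We quantify this cost. For small $\epsilon$, an IPM of $\epsilon$ requires margin $\exp\{-\Theta(\epsilon^{-1/2}\log\kappa)\}$ in the worst case, and this margin suffices. No choice of architecture, dimension or optimizer avoids the cost.

Section 2 reviews earlier work, and Section 3 defines the problem and two encoders. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A. The study is theoretical and has no experiments.

Our contributions are the following.

- We prove a lower bound on the sigmoid IPM of any representation that serves a certain family of fair tasks. The bound grows with the number of tasks.
- We match it up to an absolute constant in $K$, $\eta$ and $\gamma$ jointly, in the range stated above. For two tasks we match the leading constant.
- We serve all fair tasks on a finite input space at the same rate, in a dimension of optimal order.

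## 2 Related works

**Parametric IPMs.** Kim et al. (2022) show that the sigmoid IPM separates distributions (Proposition 3.1) and controls the demographic parity of linear classifiers (Theorem A.5). Park et al. (2025) prove related guarantees for a ReLU unit. These guarantees bound unfairness from above and do not address which values of the IPM are compatible with given tasks.

**Limits of fair representation.** Lechner et al. (2021) prove impossibility results for demographic parity under distribution shift and for equalized odds with two tasks. Chowdhury et al. (2025) study the information lost under perfect erasure. Belrose et al. (2023) and Holstege et al. (2025) guard against linear models under convex losses, which amounts to equalizing the group means. The sigmoid IPM is more demanding, since it compares the probabilities of all half-spaces.

**Information hidden from half-spaces.** The closest earlier results are qualitative. Zaitsev (1994) constructs planar distributions whose projections are all arbitrarily close, although their distribution functions differ by $1/2$. Ravfogel et al. (2023) show that a multiclass linear model can recover a concept that is guarded against binary ones. Our two-task example is their four-quadrant configuration. We know of no published sharp relation between fairness, margin and the number of tasks.

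**Techniques.** Domination of a very heavy-tailed sum by its largest term is classical (Darling, 1952). We quantify it with exponential spacings, in the manner of Rényi (1953). The lower bound uses stable random weights, as in sketching (Indyk, 2006), and the formula for the sign of a stable variable (Zolotarev, 1986). The area in Lemma A.1 is well known; see Passare (2008). Hiding an individual in a nearly balanced batch is in the spirit of $t$-closeness (Li et al., 2007).

## 3 Fair representation for several tasks

### 3.1 Notations and preliminaries

Let $X\in\mathcal X$ be the input and $S\in\{0,1\}$ the sensitive variable. We write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation given $S=s$, and put

$$\mathrm D[W]=\mathbb E_0W-\mathbb E_1W .$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set $\operatorname{sgn}0=0$ and $1/0=\infty$.

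A *task* is a measurable map $y:\mathcal X\times\{0,1\}\to\{-1,1\}$, and we write $Y=y(X,S)$. Its demographic parity (DP) gap is $\Delta(y)=\frac12|\mathrm D[Y]|$. The task is *fair* if $\Delta(y)=0$.

A *representation* $Z\in\mathbb R^m$ is a function of $(X,S)$ and of independent noise. With $\sigma$ the logistic function, its sigmoid IPM is

$$d(Z)=\sup_{\theta\in\mathbb R^m,\ \mu\in\mathbb R}\big|\mathrm D[\sigma(\theta^\top Z+\mu)]\big| .$$

The following is an exact form of Lemma A.1 of Kim et al. (2022).

**Proposition 3.1.** *We have $d(Z)=\frac12\sup_{\theta,\mu}|\mathrm D[\operatorname{sgn}(\theta^\top Z+\mu)]|$. Every linear classifier on $Z$ has DP gap at most $d(Z)$.*

It is immediate from the definition that affine maps do not increase $d$.

### 3.2 Retaining a task

**Definition 3.2.** A representation $Z$ *retains* $y$ with margin $\gamma\in(0,1)$ and error $\eta$ if some affine function $f$ satisfies

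$$|f(Z)|\le1\ \text{ a.s.},\qquad \mathbb P_s\big(Yf(Z)<\gamma\big)\le\eta\quad(s=0,1).$$

Kim et al. (2022) also assume bounded prediction models. The number $1/\gamma$ measures the weights that a downstream user needs. Indeed, if $Z$ lies in the unit ball and $Y(\theta^\top Z+\mu)\ge1$ with probability at least $1-\eta$ in each group, then $y$ is retained with margin $1/(\|\theta\|+|\mu|)$.

Throughout, we put

$$L=\log(1/\gamma),\qquad\kappa=\min\{K,1/\eta\}.$$

We study

$$\epsilon^*(K,\eta,\gamma)=\sup\,\inf\, d(Z).$$

The supremum is over all distributions of $(X,S)$ and all families of $K$ fair tasks. The infimum is over all representations, of any dimension, that retain each task with margin $\gamma$ and error $\eta$.

**The XOR pair.** Let $Y_1$ be a uniform sign independent of $S$, and let $Y_2=(-1)^SY_1$. Both tasks are fair. If $f_1,f_2$ retain them with error $\eta$, the event $\{f_1(Z)f_2(Z)>0\}$ shows that the two laws of $Z$ are at total variation distance at least $1-4\eta$. In particular, $d(Z)>0$ whenever $\eta<1/4$.

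### 3.3 Two scaling encoders

Let $y_1,\dots,y_K$ be tasks. Both encoders take values in $[-1,1]^K$.

**Exact encoder.** Put $\alpha=\log(2K)/L$. Let $G_1,\dots,G_K$ be independent exponential variables of rate $\alpha$, conditioned to be at most $L$. Output $Z_k=Y_k\,\gamma e^{G_k}$.

**Encoder with replacement.** Fix $q\in(0,1)$ and put $\alpha=2\log(2/q)/L$. Use the same formula, with each $G_k$ conditioned to be at most $L/2$. Then replace each coordinate, independently with probability $q$, by an independent uniform variable on $[-1,1]$.

The coordinate $Z_k$ retains $y_k$ with margin $\gamma$, and with error $0$ or $q$ respectively.

**Proposition 3.3.** *Suppose that $\Delta(y_k)\le\delta$ for all $k$. The exact encoder satisfies*

$$d(Z)\le\delta+C\,\frac{\log^2(2K)}{L^2},$$

*and the encoder with replacement satisfies*

$$d(Z)\le\delta+C\,\frac{\log^2(2/q)}{L^2}+2K\sqrt\gamma .$$

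For finitely many tasks, randomization is unnecessary when $X$ is atomless in both groups. Each cell of $(S,Y_1,\dots,Y_K)$ with positive probability then carries an atomless law, which can be mapped measurably onto the required law of $Z$.

## 4 Theoretical studies of the margin cost

### 4.1 A lower bound for every encoder

Our main result is the following.

**Theorem 4.1.** *For all $K\ge2$, $0\le\eta\le1/8$ and $L\ge2$,*

$$\epsilon^*(K,\eta,\gamma)\ \ge\ c\left(\frac{\log\min\{K,\,1/\eta,\,L\}}{L}\right)^2 .$$

The hard tasks coincide in one group. In the other group they are given by the hyperplanes of a projective space over $\mathbb F_3$. The main difficulty is that the encoder may choose the magnitudes of the $K$ scores as arbitrary functions of the input, in order to conceal this difference.

The proof first shows that a small IPM forces products of pairs of magnitudes, raised to a small power, to be almost uncorrelated with the input. It then draws the weights of the discriminator from a skewed stable law of index $(\log K)/(4L)$. This exposes the third moment of a weighted average of the tasks, which differs between the groups by a constant.

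### 4.2 A matching upper bound

**Theorem 4.2.** *Let $K\ge2$, $0\le\eta\le1/8$ and $L\ge C\min\{\log K,\eta^{-2}\}$. For any $K$ tasks with DP gaps at most $\delta$, some representation in $[-1,1]^K$ retains all of them with margin $\gamma$ and error $\eta$, and satisfies*

$$d(Z)\le\delta+C\left(\frac{\log\kappa}{L}\right)^2 .$$

The term $\delta$ cannot be reduced when $\eta=0$, because each task is then a linear classifier on $Z$. For $\eta>0$ and $L\ge C\eta^{-2}$, the bound holds uniformly in the number of tasks. Theorems 4.1 and 4.2 together give the rate.

**Corollary 4.3.** *If $K\ge2$, $0\le\eta\le1/8$ and $L\ge C\kappa^2$, then*

$$c\left(\frac{\log\kappa}{L}\right)^2\le\epsilon^*(K,\eta,\gamma)\le C\left(\frac{\log\kappa}{L}\right)^2 .$$

Thus the cost increases with the number of tasks until $K$ reaches $1/\eta$. Further tasks change it by at most a constant factor.

### 4.3 The exact constant for two tasks

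**Theorem 4.4.** *Let $0\le\eta<1/4$. For every $\gamma\in(0,1)$,*

$$\epsilon^*(2,\eta,\gamma)\le\frac{(1-4\eta)\,\pi^2}{4L^2},$$

*and the ratio of the two sides tends to $1$ as $\gamma\to0$. The XOR pair is asymptotically extremal.*

For two exactly retained tasks, the best worst-case margin at fairness level $\epsilon\to0$ is therefore $\exp\{-(\pi/2+o(1))\epsilon^{-1/2}\}$.

### 4.4 Retaining all fair tasks

In unsupervised LFR the tasks are unknown when the encoder is built. A finite input space can carry exponentially many fair tasks, so one coordinate per task is too expensive. A dimension proportional to that of the one-hot encoding is enough.

**Theorem 4.5.** *Let $|\mathcal X|=N$, $\delta\ge0$, $0<\eta\le1/8$ and $L\ge C\eta^{-2}$. For every distribution of $(X,S)$, there is a representation of dimension at most $e^{C/\eta^2}N$ that retains every task of DP gap at most $\delta$ with margin $\gamma$ and error $\eta$, and satisfies*

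$$d(Z)\le\delta+C\left(\frac{\log(1/\eta)}{L}\right)^2 .$$

*For some distributions, dimension $cN$ is necessary even without a constraint on $d(Z)$.*

### 4.5 Extension to other fairness requirements

The exact encoder reads only $(Y_1,\dots,Y_K)$, and its analysis applies to any two laws of this vector. One encoder therefore works for all sensitive variables, under distribution shift, and conditionally on a label as in equal opportunity. In each comparison, the gap of any linear classifier exceeds the largest gap among the tasks by at most $C\log^2(2K)/L^2$.

On the XOR pair, two linear classifiers together recover $S$. So the guarantee for one linear classifier does not extend to two, in line with Zaitsev (1994). Larger adversaries can be resisted if the tasks are also decoded by larger models.

**Proposition 4.6.** *Let $r\ge1$. For any $K$ fair tasks there is a representation in $\mathbb R^{rK}$, with all magnitudes in $[\gamma,1]$, such that:*

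1. *each task is the product of the signs of $r$ coordinates;*
2. *every Boolean function of $2r-1$ linear classifiers has DP gap at most $Cr\log^2(2rK)/L^2$.*

*For the XOR pair, property 1 implies that some Boolean function of $2r$ linear classifiers has DP gap $1$.*

## 5 Conclusion

We determined how far the sigmoid IPM can be reduced while a representation keeps serving fair tasks. The IPM decays only as the inverse square of the logarithm of the downstream weights, with a factor $\log^2\min\{K,1/\eta\}$ for the tasks. This limits what any guarantee stated in terms of this IPM can deliver in the worst case.

The results concern population distributions, and the encoders are constructed rather than trained. Two quantitative questions remain. Our bounds do not match in general when $L$ is small compared with $\kappa^2$. We also do not know whether the factor $e^{C/\eta^2}$ in Theorem 4.5 can be made polynomial in $1/\eta$.

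# Appendix

## A Theoretical proofs

We treat two tasks first, since that case is used in the proof of Theorem 4.1. A term of a finite sum *dominates* if its absolute value exceeds the sum of the absolute values of the other terms. The symbols $\xi_1,\xi_2,\xi_3$ denote independent uniform signs.

### A.1 Proofs of Proposition 3.1 and Theorem 4.4

**Lemma A.1.** *The set $\mathcal A=\{(u,v):|e^u-e^v|\le1\le e^u+e^v\}$ has area $\pi^2/2$.*

*Proof.* For $t=e^u$, the condition reads $|1-t|\le e^v\le1+t$. The area is therefore

$$\int_0^\infty\log\frac{1+t}{|1-t|}\,\frac{dt}t=2\int_0^1\log\frac{1+t}{1-t}\,\frac{dt}t=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2 .\qquad\square$$

**Proof of Proposition 3.1.** As $\lambda\to\infty$, we have $2\sigma(\lambda t)-1\to\operatorname{sgn}t$. This gives one inequality by bounded convergence. For the other, note that $2\sigma(t)-1=\mathbb E\operatorname{sgn}(t+V)$ for a standard logistic variable $V$. The last claim follows from $\mathbb I(t>0)=\lim_n\frac12\{1+\operatorname{sgn}(t-1/n)\}$. $\square$

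**Proof of Theorem 4.4.** Suppose that $a_0,a_1,a_2>0$ satisfy the strict triangle inequalities. Then for all signs $s_0,s_1,s_2$,

$$\operatorname{sgn}(a_0s_0+a_1s_1+a_2s_2)=\tfrac12(s_0+s_1+s_2-s_0s_1s_2).\tag{A.1}$$

If instead one term dominates, the left side equals the sign of that term.

*Upper bound.* Flip $Y_1$ with probability $\eta$ and $Y_2$ with probability $\eta$, on disjoint events independent of $(X,S)$. The resulting signs satisfy

$$\mathrm D[Y_1']=\mathrm D[Y_2']=0,\qquad|\mathrm D[Y_1'Y_2']|\le2(1-4\eta).$$

Put $Z_k=Y_k'e^{-G_k}$, with $G_1,G_2$ independent and uniform on $[0,L]$. This retains both tasks.

Fix $(\theta,\mu)$ and condition on $G$. Expand $\operatorname{sgn}(\theta^\top Z+\mu)$ in the basis $1,Y_1',Y_2',Y_1'Y_2'$. Only the last coefficient contributes to $\mathrm D$. If $\mu\theta_1\theta_2=0$, it vanishes almost surely. Otherwise, by (A.1), it almost surely has absolute value $1/2$ when $-G$ lies in a certain translate of $\mathcal A$, and vanishes elsewhere. Lemma A.1 now gives

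$$d(Z)\le\frac12\cdot\frac12\cdot\frac{\pi^2}{2L^2}\cdot2(1-4\eta).$$

*Lower bound.* Let $f_1,f_2$ retain the XOR pair, and put $z_k=f_k(Z)$. Fix $R>0$, and let $u_1,u_2$ be independent and uniform on $[-R,L+R]$. By (A.1),

$$F(z):=-\mathbb E_{u,\xi}\big[\xi_1\xi_2\operatorname{sgn}(1+\xi_1e^{u_1}z_1+\xi_2e^{u_2}z_2)\big]=\frac{\operatorname{sgn}(z_1z_2)\,A(z)}{2(L+2R)^2}.$$

Here $A(z)$ is the area of the part of $\mathcal A$ inside $[-R,L+R]^2+(\log|z_1|,\log|z_2|)$, and $A(z)=0$ if $z_1z_2=0$.

We always have $0\le A(z)\le\pi^2/2$. If both $|z_k|$ lie in $[\gamma,1]$, then $A(z)\ge A_R$, the area of $\mathcal A\cap[-R,R]^2$. In each group, both margin conditions hold with probability at least $1-2\eta$, and then $\operatorname{sgn}(z_1z_2)=(-1)^S$. Since $|\mathrm D[F]|\le2d(Z)$, we obtain

$$d(Z)\ge\frac{(1-2\eta)A_R-\eta\pi^2}{2(L+2R)^2}.\tag{A.2}$$

Take $R=\sqrt L$ and use $A_R\to\pi^2/2$. $\square$

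### A.2 Proof of Theorem 4.1

**The tasks.** Let $K=(3^n-1)/2$ with $n\ge3$. The projective space of dimension $n-1$ over $\mathbb F_3$ has $K$ points and $K$ hyperplanes. Each hyperplane contains $(K-1)/3$ points, and two distinct hyperplanes share $(K-4)/9$ points. The same counts hold with points and hyperplanes exchanged.

Let $H_{xk}=-1$ if the point $x$ lies on the hyperplane $k$, and $H_{xk}=1$ otherwise. Every row and column of $H$ has mean $\tau=(K+2)/(3K)$. The counts show that $B=H-\tau\mathbf 1\mathbf 1^\top$ satisfies

$$B^\top B=BB^\top=\Lambda\big(I-K^{-1}\mathbf 1\mathbf 1^\top\big),\qquad\Lambda=\tfrac49(2K+1)\in[K/2,K].\tag{A.3}$$

Define the two groups as follows.

- Given $S=1$, the input $X$ is a uniform point and $Y_k=H_{Xk}$.
- Given $S=0$, the input $X$ is a sign with mean $\tau$, and $Y_k=X$ for all $k$.

All $K$ tasks are fair.

Let $f_1,\dots,f_K$ retain these tasks on a representation $Z$. Put

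$$\epsilon=d(Z),\qquad z_k=f_k(Z)\in[-1,1],\qquad\alpha=\frac{\log K}{4L},\qquad U_k=|z_k|^\alpha .$$

By Proposition 3.1, the sign of every affine function of $z$ has $|\mathrm D|\le2\epsilon$. In the next three lemmas we assume that

$$\max\{\epsilon,\ \eta,\ 1/L\}\le K^{-3}.\tag{A.4}$$

**Lemma A.2.** *For all $i,j,k$, not necessarily distinct, $|\mathrm D[Y_kU_iU_j]|\le CK^{-3/2}$.*

*Proof.* For $u\in[-2L,L]^3$ define

$$T_u(z)=\mathbb E_\xi\operatorname{sgn}\big(z_k+\xi_1e^{u_1}+\xi_2e^{u_2}z_i+\xi_3e^{u_3}z_j\big).$$

Then $|T_u|\le1$ and $|\mathrm D[T_u]|\le2\epsilon$.

On $[-L,L]$ put $\varphi_1(t)=e^{2\alpha t}$ and $\varphi_2(t)=\varphi_3(t)=e^{-\alpha t}$. Extend each function linearly to $[-2L,-L]$ so that it vanishes at $-2L$. Let $\nu$ be the signed measure on $[-2L,L]^3$ with density $\prod_l\varphi_l'(u_l)$.

Since $e^{\alpha L}=K^{1/4}$, this density is bounded in absolute value by $CK\log^3K/L^3\le CK^{3/2}/L^3$. In particular, the total variation of $\nu$ is at most $CK^{3/2}$.

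Suppose that the margin conditions hold for the indices $i,j,k$. Then the numbers

$$\rho_1=\log|z_k|,\qquad\rho_2=\log|z_k/z_i|,\qquad\rho_3=\log|z_k/z_j|$$

lie in $[-L,L]$, and

$$\int\prod_l\mathbb I(u_l<\rho_l)\,d\nu(u)=\prod_l\varphi_l(\rho_l)=U_iU_j .$$

The four terms inside $T_u$ have absolute values $|z_k|$ and $|z_k|e^{u_l-\rho_l}$ for $l=1,2,3$. If the four numbers $0,u_1-\rho_1,u_2-\rho_2,u_3-\rho_3$ differ pairwise by more than $\log3$, one term dominates. Averaging over $\xi$ then gives

$$T_u(z)=Y_k\prod_l\mathbb I(u_l<\rho_l).$$

The remaining values of $u$ have Lebesgue measure at most $CL^2$. Hence

$$\Big|\int T_u(z)\,d\nu(u)-Y_kU_iU_j\Big|\le CK^{3/2}/L .$$

The margin conditions for $i,j,k$ fail with probability at most $3\eta$ in each group. On that event, the left side is at most $CK^{3/2}$. Therefore

$$|\mathrm D[Y_kU_iU_j]|\le CK^{3/2}(\epsilon+1/L+\eta),$$

and (A.4) finishes the proof. $\square$

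**Lemma A.3.** *We have $\mathbb E_1\big(\sum_kU_k(Y_k-\tau)\big)^2\le CK$.*

*Proof.* Fix $i,j$ and put $p_x=\mathbb E_1[\mathbb I(X=x)U_iU_j]$. The average $\bar p$ of the entries of $p$ lies in $[0,1/K]$.

We have $(H^\top p)_k=\mathbb E_1[Y_kU_iU_j]$. By Lemma A.2, this is within $CK^{-3/2}$ of $\mathbb E_0[XU_iU_j]$, which does not depend on $k$. The component of $H^\top p$ orthogonal to $\mathbf 1$ is $B^\top p$, so $\|B^\top p\|_2\le C/K$. By (A.3),

$$\|p-\bar p\mathbf 1\|_2=\Lambda^{-1/2}\|B^\top p\|_2\le CK^{-3/2}.$$

The entries of $B$ are bounded by $2$ in absolute value, and the off-diagonal entries of $B^\top B$ are negative. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\mathbb E_1[U_iU_j(Y_i-\tau)(Y_j-\tau)]&=\sum_xp_xB_{xi}B_{xj}\\&\le\bar p\,(B^\top B)_{ij}+4\sqrt K\,\|p-\bar p\mathbf 1\|_2\\&\le\mathbb I(i=j)+C/K .\end{aligned}$$

Summing over $i$ and $j$ proves the lemma. $\square$

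**Lemma A.4.** *Let $\omega=\pi\alpha/2$ and*

$$M=\frac{\sum_k\operatorname{sgn}(z_k)U_k}{1+\sum_kU_k}.$$

*Then $6\epsilon\ge\frac14\omega^2\,\mathrm D[M^3]-C\omega^4$.*

*Proof.* By (A.4), $\alpha<1/2$. Fix $t\in[0,1]$. Let $\theta_1,\dots,\theta_K$ be independent stable variables of index $\alpha$ and skewness $t$, with characteristic function

$$v\mapsto\exp\{-|v|^\alpha(1-\mathrm i\,t\operatorname{sgn}(v)\tan\omega)\}.$$

Let $\mu$ be an independent variable of the same form with skewness $0$. For fixed $z$ and $v>0$, the characteristic function of $\theta^\top z+\mu$ is

$$\chi(v)=\exp\Big\{-v^\alpha\Big(1+\sum_kU_k\Big)(1-\mathrm i\,tM\tan\omega)\Big\}.$$

The inversion formula of Gil-Pelaez (1951) states that the expected sign equals $\frac2\pi\int_0^\infty\operatorname{Im}\chi(v)\,dv/v$. Substituting $w=v^\alpha(1+\sum_kU_k)$ gives

$$\mathbb E_{\theta,\mu}\operatorname{sgn}(\theta^\top z+\mu)=\frac1\omega\int_0^\infty e^{-w}\sin(w\,tM\tan\omega)\,\frac{dw}w=\psi(tM),$$

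where $\psi(u)=\omega^{-1}\arctan(u\tan\omega)$. It follows that $|\mathrm D[\psi(tM)]|\le2\epsilon$.

By Taylor expansion, uniformly for $|u|\le1$,

$$2\psi(u/2)-\psi(u)=\tfrac14\omega^2u^3+O(\omega^4).$$

Put $u=M$ and use the preceding bound with $t=1/2$ and $t=1$. $\square$

**Proof of Theorem 4.1.** We first consider the family above, with $K$ larger than an absolute constant, $\eta\le K^{-3}$ and $L\ge K^3$. We claim that

$$\epsilon\ge c\log^2K/L^2.\tag{A.5}$$

If $\epsilon>K^{-3}$, then $\epsilon>1/L$ and the claim is clear. So we may assume (A.4).

Let $\mathcal E$ be the event that $Y_kz_k\ge\gamma$ for all $k$. It has probability at least $1-K^{-2}$ in each group. On $\mathcal E$ we have $\operatorname{sgn}z_k=Y_k$ and $U_k\ge K^{-1/4}$, so $\sum_kU_k\ge K^{3/4}$.

In group $0$, it follows that $|M-X|\le K^{-3/4}$ on $\mathcal E$. Since $|M|\le1$ always and $X^3=X$,

$$\mathbb E_0M^3=\tau+O(K^{-3/4}).$$

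In group $1$, on $\mathcal E$,

$$|M-\tau|\le K^{-3/4}\Big(1+\Big|\sum_kU_k(Y_k-\tau)\Big|\Big).$$

Lemma A.3 gives $\mathbb E_1|M-\tau|\le CK^{-1/4}$, and hence

$$\mathbb E_1M^3=\tau^3+O(K^{-1/4}).$$

As $K\to\infty$, $\tau-\tau^3\to8/27$. Thus $\mathrm D[M^3]\ge1/4$ for large $K$. Also $\omega=\pi\log K/(8L)$ tends to $0$ uniformly over $L\ge K^3$. Lemma A.4 then gives $6\epsilon\ge\omega^2/32$, which proves (A.5).

Now let $K,\eta,L$ be as in the theorem, and put $k_*=\min\{K,1/\eta,L\}\ge2$.

If $k_*$ exceeds a large absolute constant, let $K'$ be the largest number of the form $(3^n-1)/2$ with $K'^3\le k_*$. Then $K'\ge k_*^{1/3}/4$. Apply (A.5) to the family of size $K'$, repeating tasks to obtain $K$ of them.

If $k_*$ is bounded, it suffices to prove $\epsilon^*\ge c/L^2$. This follows from (A.2) with a large fixed $R$, because $\eta\le1/8$ and $L\ge2$. $\square$

### A.3 Proofs of Propositions 3.3 and 4.6

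The constant in the next lemma does not depend on the number of terms.

**Lemma A.5.** *Let $n\ge1$, $a_0\ge0$ and $w_1,\dots,w_n>0$. Put $a_k=w_ke^{G_k}$, where the $G_k$ are independent exponential variables of rate $\alpha$. The probability that none of $a_0,\dots,a_n$ dominates is at most $C\alpha^2$.*

*Proof.* We may assume that $\alpha\le1/2$. The probability is zero if $n=1$, or if $n=2$ and $a_0=0$. If $n=2$ and $a_0>0$, it is at most $\alpha^2\pi^2/2$ by Lemma A.1.

Let $n\ge3$, and order $a_1,\dots,a_n$ as $b_1>\dots>b_n$. Let $\mathcal G_j$ be generated by the indices and values of $b_{j+1},\dots,b_n$. Given $\mathcal G_j$, the remaining $j$ variables $\log a_k$ are independent. By the memoryless property, each equals $\max\{\log w_k,\log b_{j+1}\}$ plus an exponential variable of rate $\alpha$. Therefore

$$\mathbb E[b_{j+1}/b_j\mid\mathcal G_j]\le\frac{j\alpha}{1+j\alpha}\le\frac j{j+2}.$$

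Conditioning successively on $\mathcal G_3,\mathcal G_4,\dots$ gives $\mathbb E[b_l/b_3]\le12/\{l(l+1)\}$ for $l\ge3$. Thus $r=\sum_{l\ge3}b_l$ satisfies

$$\mathbb E[r/b_3]\le4.\tag{A.6}$$

Given $\mathcal G_2$, the pair $(\log b_1,\log b_2)$ has density at most $2\alpha^2$. If no term dominates and $b_2=t$, then $\log b_1$ lies in an interval of length

$$\ell(t)=\log\frac{a_0+t+r}{\max\{t,\ a_0-t-r\}}.$$

If $a_0\ge2(t+r)$, then $\ell(t)\le\min\{\log3,\ 4(t+r)/a_0\}$. Otherwise $\ell(t)\le\log\{3(t+r)/t\}$. In all cases $\ell(t)\le(a_0+r)/t$. With $t_0=\max\{r,a_0/4\}$, these bounds give

$$\ell(t)\le\begin{cases}\log(6r/b_3),&b_3\le t\le r,\\8t/a_0,&r\le t\le a_0/4,\\5t_0/t,&t\ge t_0.\end{cases}$$

Consequently,

$$\int_{b_3}^\infty\ell(t)\,\frac{dt}t\le\log^2(6r/b_3)+7\le Cr/b_3 .$$

Multiply by $2\alpha^2$, take expectations and use (A.6). $\square$

**Proof of Proposition 3.3.** Fix $(\theta,\mu)$ with $\theta\ne0$. After discarding zero weights and relabeling, we have $|\theta_1|\ge\dots\ge|\theta_n|>0$.

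*Exact encoder.* The conditioning event has probability $(1-\frac1{2K})^K\ge\frac12$. By Lemma A.5, some term of $\mu+\sum_k\theta_kZ_k$ dominates, except with probability $C\alpha^2$.

Whether a term dominates, and which one, depends only on $G$, which is independent of $(X,S)$. Given such a $G$, the sign of the sum is constant or equals $\pm Y_k$ for a fixed $k$. Its value of $\frac12|\mathrm D|$ is then at most $\delta$. For any other $G$, that value is at most $1$. Averaging over $G$ proves the first bound.

*Encoder with replacement.* Let $J$ be the number of coordinates before the first replaced one, with $J=n$ if none is replaced. If $J<n$, delete from the sum all unreplaced terms after position $J+1$.

The deleted terms have total absolute value at most $K|\theta_{J+1}|\sqrt\gamma$. Given everything except $Z_{J+1}$, the remaining sum is uniform on an interval of length $2|\theta_{J+1}|$. So the deletion changes the sign with probability at most $K\sqrt\gamma$ in each group. It changes $\frac12|\mathrm D|$ by at most $2K\sqrt\gamma$.

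Now condition on the replaced positions and their values. The remaining sum is $\mu'+\sum_{k\le J}\theta_kY_k\gamma e^{G_k}$, with $\mu'$ fixed. Each $G_k$ was conditioned on an event of probability $1-q/2$. The argument for the exact encoder therefore bounds $\frac12|\mathrm D|$ by

$$\delta+C\alpha^2(1-q/2)^{-J}.$$

Finally, $J$ is a truncated geometric variable, so

$$\mathbb E(1-q/2)^{-J}\le\sum_{j\ge0}q\Big(\frac{1-q}{1-q/2}\Big)^j\le2.\qquad\square$$

**Proof of Proposition 4.6.** We use the usual secret sharing of a bit. Independently for each $k$, draw $r$ signs uniformly subject to their product being $Y_k$. Apply the exact encoder to these $rK$ shares.

Fix $2r-1$ linear classifiers. By the preceding proof and a union bound, each of them is constant or reads a single share chosen by $G$, except with probability $Cr\log^2(2rK)/L^2$.

At most one task then has all of its shares read. Proper subsets of the shares of the other tasks are independent uniform signs. Since each task is fair, the shares that are read have the same joint law in both groups. This proves property 2.

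For the XOR pair, the product of all $2r$ signs in property 1 equals $(-1)^S$. $\square$

### A.4 Proofs of Theorems 4.2 and 4.5

We reduce an arbitrary family of tasks to a family whose size depends only on $\eta$. Let $\eta>0$, $b=\lceil256/\eta^2\rceil$, and

$$\mathcal P=\Big\{v\in\{-1,1\}^{\{0,1\}\times[b]}:\ \Big|\sum_iv_{0i}-\sum_iv_{1i}\Big|\le2\delta b\Big\},$$

where $[b]=\{1,\dots,b\}$.

Let $I$ be uniform on $[b]$ and independent of $S$. Each $v\in\mathcal P$ defines a task $v_{S,I}$ on the input $(I,S)$, with DP gap at most $\delta$. Let $Z'\in[-1,1]^{\mathcal P}$ be the output of the encoder with replacement for these tasks, with $q=\eta/2$.

If $L\ge C\eta^{-2}$, then $|\mathcal P|\sqrt\gamma\le4^be^{-L/2}\le e^{-L/4}$. Proposition 3.3 then gives

$$d(Z')\le\delta+C\log^2(1/\eta)/L^2.\tag{A.7}$$

A *batch* is an array $W=(W_{si})\in\mathcal X^{\{0,1\}\times[b]}$. A *random batch* has independent entries, with $W_{si}$ distributed as $X$ given $S=s$. For a task $y$, let $v_y(W)$ be an element of $\mathcal P$ nearest to $(y(W_{si},s))_{s,i}$ in Hamming distance. Let $e_y(W)$ be that distance divided by $b$.

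**Lemma A.6.** *We have $0\le e_y\le1$. If $\Delta(y)\le\delta$ and $W$ is a random batch, then $\mathbb E\,e_y(W)\le\eta/8$.*

*Proof.* Let $Q$ be the difference between the numbers of positive labels in the two rows. One flip can reduce a positive $|Q|$ by one, so $b\,e_y=(|Q|-\lfloor\delta b\rfloor)_+\le b$. We have $|\mathbb EQ|\le\delta b$ and $\operatorname{Var}Q\le b/2$. Hence

$$\mathbb E\,e_y\le\frac{\sqrt{b/2}+1}b\le\frac2{\sqrt b}\le\frac\eta8.\qquad\square$$

**Proof of Theorem 4.2.** If $K\le1/\eta$, use the exact encoder. If $K>1/\eta$ and $L\ge4\log K$, use the encoder with replacement with $q=\eta$; here $K\sqrt\gamma\le e^{-L/4}\le C/L^2$.

It remains to treat $K>1/\eta$ and $L\ge C\eta^{-2}$. Draw $I$ and a random batch, and overwrite the entry $(S,I)$ by $X$. The resulting $W$ is again a random batch, independent of $(S,I)$. Compute $Z'$ from $(I,S)$ with fresh noise, and output

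$$Z_k=Z'_{v_{y_k}(W)},\qquad k=1,\dots,K.$$

The batch $W$ is independent of $(S,Z')$. Given $W$, the output is a fixed linear image of $Z'$. Therefore $d(Z)\le d(Z')$, and (A.7) applies.

In each group, $Y_k$ differs from the $(S,I)$ entry of $v_{y_k}(W)$ with probability at most $\eta/8$, by Lemma A.6. The corresponding coordinate of $Z'$ is replaced with probability $\eta/2$. Outside these two events, $Y_kZ_k\ge\gamma$. $\square$

**Proof of Theorem 4.5.** *Construction.* Draw $n=\lceil CN/\eta^2\rceil$ independent random batches $W^1,\dots,W^n$. There are at most $4^N$ tasks. By Lemma A.6, Hoeffding's inequality and a union bound, with probability at least $3/4$,

$$\frac1n\sum_je_y(W^j)\le\frac\eta4\quad\text{for every }y\text{ with }\Delta(y)\le\delta.\tag{A.8}$$

Let $\widehat P_s$ be the empirical law of the $nb$ entries $W^j_{si}$. Its expected total variation distance from the law of $X$ given $S=s$ is at most $\frac12\sqrt{N/(nb)}$. By Markov's inequality, both distances are at most $\eta/4$ with probability at least $1/2$. Fix batches that have this property and satisfy (A.8).

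Given $(X,S)$, use a maximal coupling to draw $X'$ with conditional law $\widehat P_S$ given $S$. Then $X'\ne X$ with probability at most $\eta/4$ in each group. Next draw $(j,I)$ uniformly among the pairs with $W^j_{S,I}=X'$. The pair $(j,I)$ is uniform on $[n]\times[b]$ and independent of $S$.

Let $Z\in\mathbb R^{[n]\times\mathcal P}$ equal $Z'$ in block $j$ and zero elsewhere. Its dimension is at most $n4^b\le e^{C/\eta^2}N$. Since $j$ is independent of $(S,Z')$, we again have $d(Z)\le d(Z')$.

For a task $y$ with $\Delta(y)\le\delta$, use

$$f_y(Z)=\sum_{l=1}^nZ_{l,\,v_y(W^l)} .$$

At most one summand is nonzero, so $|f_y(Z)|\le1$. The margin can fail only through the coupling, the rounding to $\mathcal P$, or replacement. In each group, these events have probabilities at most $\eta/4$, $\eta/4$ and $\eta/2$.

*Necessity of the dimension.* Let $X$ be uniform on $N$ points and independent of $S$. All $2^N$ sign functions of $X$ are fair. Suppose that $Z\in\mathbb R^m$ retains them with error at most $1/8$.

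Independently for each $x$, draw $z_x$ from the law of $Z$ given $X=x$ and $S=0$. By Markov's inequality and averaging, there is a draw for which at least half of the $2^N$ functions are within Hamming distance $N/4$ of a linear classifier on $(z_x)$.

A Hamming ball of this radius has at most $2^{0.82N}$ elements. So linear classifiers realize at least $2^{0.18N-1}$ patterns on these points. If $m+1\le N$, Sauer's lemma bounds their number by $\{eN/(m+1)\}^{m+1}$. Hence $m\ge cN$. $\square$
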